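# Mean-Field Bayesian Optimisation with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In mean-field Bayesian optimisation, a controller learns a distribution over an action set $A$ for each of $|C|$ types of cooperating agents. The regret bound of MF-GP-UCB (Steinberg et al., 2025) does not involve the population size, but for squared exponential kernels it is exponential in $|A|$. We introduce an elimination algorithm, MF-PE, whose expected regret is
$$\mathcal O\big(|C|\sqrt T\,\log^4(|A||C|)+\mathrm{poly}(|A||C|)\big)$$
for the additive kernel, and also for the joint kernel when $|C|$ is fixed. The result covers sufficiently smooth Matérn kernels too. The leading term is optimal in $T$ and polylogarithmic in the number of actions. For the additive squared exponential kernel, we show that the additive cost is $|A|^{1+o(1)}$ with high probability, with a matching lower bound. No bound of the form $\sqrt{T\gamma_T}$, with $\gamma_T$ the maximum information gain, can give these results.

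## 1 Introduction

Steinberg et al. (2025) showed that Bayesian optimisation (BO) can coordinate arbitrarily many identical agents if payoffs depend on the population only through its action distribution. Their main theorem bounds the expected regret of MF-GP-UCB by $\mathcal O(\beta_T\sqrt{T\gamma_T})$ plus a term independent of $T$. Here $\beta_T$ is of order $|A||C|\log(|A||C|T)$.

The curse of dimensionality then moves from the agents to the actions. For their joint and additive squared exponential (SE) kernels, the bound contains the factors $(\log T)^{|A||C|/2}$ and $(\log T)^{|A|/2}$ respectively. Yet large action sets are natural, and their taxi problem has up to 394 actions.

The information gain measures the cost of learning the payoff everywhere, and optimisation turns out to need much less. Under the prior, the best distribution uses only logarithmically many actions, and the nearly optimal distributions form a small set even in very high dimension. This leads to our question:

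*Can mean-field BO attain the optimal rate $\sqrt T$ without an exponential price in the number of actions?*

> **Contribution 1:** We give an algorithm whose expected regret is $|C|\sqrt T\log^4(|A||C|)$, up to a constant and an additive polynomial (Theorem 4.1).

> **Contribution 2:** For the additive SE kernel, we determine the typical additive cost up to a factor $|A|^{o(1)}$ (Theorem 5.1).

> **Contribution 3:** We prove a dimension-free bound on the near-maximisers of any continuous centred Gaussian process (Lemma A.3).

## 2 Related Work

**Regret under a Gaussian process prior.** Information-gain bounds go back to Srinivas et al. (2010). Scarlett (2018) proved an $\Omega(\sqrt T)$ lower bound and analysed elimination in one dimension. Iwazaki (2025) obtained $\mathcal O(\sqrt T\log T)$ with high probability for the SE kernel, and Takeno and Iwazaki (2026) extended that analysis.

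The closest result is due to Zheng (2026), who averages the size of the near-optimal set over the prior. This gives expected regret $\mathcal O(\sqrt T\log\log T)$ for the SE kernel on $[0,1]^d$. We also localise in expectation. All these works fix the dimension, and Iwazaki notes that the hidden constants can make the bound superlinear already for $d$ of order $\log T$. In our problem $d=|C|(|A|-1)$, so these constants are the main issue.

**Maxima of Gaussian fields.** Perturbing a field by an independent copy to study its near-maximisers is an idea of Chatterjee (2008) and Ding, Eldan and Zhai (2015). We combine it with the Wills functional (McMullen, 1991; Vitale, 1996), whose link to packing numbers is developed by Mourtada (2023) and Dospolova et al. (2026). Zheng (2026) credits Ota with a bound on the diameter of the near-maximiser set, which is akin to the case $j=1$ of our Lemma A.3(b). Sparse optimisers on the simplex are known for random quadratic forms (Chen, Peng and Zhang, 2013; Chen and Pittel, 2018).

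**Elimination methods.** We use the phase-dependent confidence levels of Auer and Ortner (2010), the barycentric spanners of Awerbuch and Kleinberg (2008), and local polynomial models as in Liu, Wang and Singh (2021).

## 3 Problem Statement

We use the model of Steinberg et al. (2025). Put $n=|A|\ge2$, $m=|C|$ and $L=\log(2nm)$. Contexts have a known law $p$. For an index $i=(x,c)\in A\times C$ and $\xi\in\Delta_A^C$, write $\xi_i=\xi(x|c)$ and $p_i=p(c)$.

In round $t$ the controller chooses $\xi_t$. The representative agent draws $i_t=i$ with probability $p_i\xi_{t,i}$ and observes $y_t=f(i_t,\xi_t)+\epsilon_t$. Here $f\sim\mathcal{GP}(0,k)$, and the $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent, with $\sigma>0$. The population payoff and the regret are
$$g(\xi)=\sum_ip_i\xi_if(i,\xi),\qquad R_T=\sum_{t=1}^T\big(\max g-g(\xi_t)\big).$$

**Assumptions on the black-box function.** Let $\kappa(v)=\int e^{-\vartheta\|v\|_2^2/2}\,\pi(d\vartheta)$, where $\pi$ is a probability measure on $(0,\infty)$ with a finite seventh moment. This includes the SE kernel $e^{-\|v\|_2^2/2\ell^2}$ and the Matérn kernels with $\nu>7$. Let $k_0$ be any kernel on $A\times C$ with $k_0(i,i)\le2$.

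**Assumption 3.1.** The kernel has one of two forms.

- **Additive:** $k=k_0(i,i')+\sum_{c\in C}\kappa(\xi_c-\xi'_c)$.
- **Joint:** $k=k_0(i,i')\,\kappa(\xi-\xi')$, where $k_0(i,i')\ge k_{\min}>0$ for all $i,i'$.

These include both SE kernels in Table 1 of Steinberg et al. For their joint kernel, $k_{\min}$ depends only on the lengthscale and the diameter of $A\times C$. Some restriction on the kernel is necessary, by Proposition 5.2(c).

The letter $K$ denotes constants that depend only on $\pi$ and $\sigma$, and in the joint case also on $m$ and $k_{\min}$. **They never depend on $n$ or $T$.** Numbered constants $K_0,K_1,K_2$ are fixed, and chosen large enough in that order.

*Table 1. Expected regret for SE kernels, up to constants, with $\iota=\log T$. The numbers $d_A,d_C$ are the dimensions of actions and contexts.*

| Algorithm | Regret bound |
|---|---|
| MF-GP-UCB (joint) | $\beta_T\sqrt{T\iota^{d_A+d_C+nm}}$ |
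| MF-GP-UCB (additive) | $\beta_T\sqrt{T(m\iota^{n}+\iota^{d_C}+\iota^{d_A})}$ |
| **MF-PE (joint, $m$ fixed)** | $\sqrt T\log^4n+n^K$ |
| **MF-PE (additive)** | $m\sqrt T\log^4(nm)+(nm)^K$ |

## 4 Proposed Algorithm

**Blocks.** In the additive case $f(i,\xi)=u(i)+\sum_ch_c(\xi_c)$, with independent $u\sim\mathcal{GP}(0,k_0)$ and $h_c\sim\mathcal{GP}(0,\kappa)$. Thus $g=\sum_cg_c(\xi_c)$, where
$$g_c(\xi_c)=p(c)\sum_x\xi(x|c)u(x,c)+h_c(\xi_c).$$
We call each context a *block*. In the joint case all contexts together form a single block. Within a block, distances are measured by
$$\|v\|^2=\|v\|_2^2+\sum_{i,i'}p_ip_{i'}v_iv_{i'}k_0(i,i'),$$
so that $\|v\|_2\le\|v\|\le2\|v\|_1$. For $i=(x,c)$, let $d_i(z)=e_i-z_c$, where $z_c$ is $z$ with the other contexts set to zero. Then $\xi-z=\sum_i\xi_id_i(z)$.

**Parameters.** Set
$$\Lambda=10\log T,\qquad H=K_0\sqrt\Lambda,\qquad\Delta_s=2^{1-s}H,\qquad\delta=L^4/\sqrt T.$$
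Let $s_*$ be the first $s\ge0$ with $\Delta_s\le T^{-1/50}$. Put $\Delta_*=\Delta_{s_*}$ and $b=\frac12\sqrt{\Delta_*/H}$.

**Algorithm 1: MF-PE (mean-field phased elimination).** The input is a horizon $T$ and a set $I_0\subseteq A\times C$ that meets every context. The algorithm halts once $T$ rounds are used.

1. In each block, let the candidate set $\hat S$ consist of all distributions supported on $I_0$ with entries in $T^{-2}\mathbb Z$.
2. For $s=0,1,\dots$, while $\Delta_s>\delta$, do the following in each block.
   - If $s=s_*$, let $J=\{i:\max_{\xi\in\hat S}\xi_i\ge b/2\}$. Keep only the candidates supported on $J$, provided there is one.
   - Compute an estimate $\hat g$ on $\hat S$, using the coarse rule if $s<s_*$ and the fine rule otherwise.
   - Discard the candidates with $\hat g<\max_{\hat S}\hat g-\frac34\Delta_s$.
3. Play any remaining candidate in each block until the end.

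**Coarse rule.** Explore the blocks one at a time, holding the others fixed. Put $\tau=\Delta_s/(K_1H)$ and choose a maximal $\tau^{1/3}$-separated set of centres in $\hat S$.

For each centre $z$, consider the points $z+\tau(d_{i_1}(z)+\dots+d_{i_q}(z))$ with $0\le q\le3$ and indices from the block's part of $I_0$. They are feasible because $\tau\le1/3$. Play each of them $\lceil4\Lambda\tau^{-8}\rceil$ times, and let $\bar y$ be the average reward. With $\nabla_iF(w)=F(w+\tau d_i(z))-F(w)$ and $z$ the centre nearest to $\xi$, set
$$\hat g(\xi)=\sum_{q=0}^3\frac1{q!\,\tau^q}\sum_{i_1,\dots,i_q}\xi_{i_1}\cdots\xi_{i_q}\,\nabla_{i_1}\cdots\nabla_{i_q}\bar y(z).\tag{1}$$

**Fine rule.** If $\hat S$ has diameter at most $\Delta_s^{2/5}$, treat it as one cell and use polynomials of degree at most 2. Otherwise split it into the Voronoi cells of a maximal $\Delta_s^{1/5}$-separated subset, and use degree at most 5.

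In each cell, take a basis of these polynomials, viewed as functions on the cell. Choose interpolation nodes in the cell that maximise the absolute determinant of the evaluation matrix. By Cramer's rule, every Lagrange function is then bounded by 1 in absolute value on the cell.

Let $D$ be the largest number of nodes in a cell and $Z$ the largest number in a block. With $\lambda_s=L+\log(1+T\Delta_s^2)$, play
$$M_s=\big\lceil K_2\lambda_s(\lambda_s+\log\min\{Z,T\})\,ZD^2\Delta_s^{-2}\big\rceil\tag{2}$$
rounds. In each round, every block independently plays one of its nodes uniformly at random. On each cell, $\hat g$ interpolates the average rewards at the nodes.

**Theorem 4.1.** *Under Assumption 3.1, for every $T\ge2$, MF-PE with $I_0=A\times C$ satisfies*
$$\mathbb E[R_T]\le K\,|C|\sqrt T\,\log^4(|A||C|)+K(|A||C|)^K.$$

*Proof sketch.* Appendix A has the details. The coefficients in (1) are products of probabilities, so estimation errors do not accumulate over the actions. The number of centres is controlled by $\mathbb E\max g$, which is only $\mathcal O(\sqrt L)$ in each block. These two facts make the coarse phases cheap.

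After the coarse phases, each block has one cell and $\mathcal O(L)$ surviving indices, except on events rare enough to pay for their extra cost. What remains is to optimise a quadratic in $\mathcal O(L)$ variables. A first error in fine phase $s$ costs only $\mathcal O(mT\Delta_s)$, so the confidence level $\lambda_s$ suffices and no factor $\log T$ appears. ∎

Taking the joint kernel with $|A|=2$, $|C|=d$ and $k_0\equiv1$ gives standard BO on $[0,1]^d$. The theorem therefore also removes the factor $\log\log T$ from the rate of Zheng (2026).

## 5 Optimality

We first determine the typical size of the additive term. Consider the additive SE kernel with $\mathbb E\max_i|u(i)|$ bounded independently of $n$. This holds for the kernel of Steinberg et al. when actions and contexts lie in a fixed bounded Euclidean set.

We add a *shortlisting step* with small constants $\tau_0,\varepsilon>0$. In each context, holding the others fixed, play $(1-\tau_0)\,\mathrm{Unif}(A)+\tau_0e_x$ for $\lceil\log n\rceil$ rounds for every action $x$. Put the $\lceil n^{6\varepsilon}\rceil$ actions with the highest average rewards into $I_0$.

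**Theorem 5.1.** *In this setting, fix $|C|$ and let $|A|\to\infty$. Constants may also depend on $|C|$.*

*(a) There is an event $\mathcal F$ of probability $1-o(1)$ such that, for every $T\ge2$, shortlisting followed by MF-PE satisfies*
$$\mathbb E[R_T\mathbf 1_{\mathcal F}]\le K\big(|A|\log^{3/2}|A|+\sqrt T\log^4|A|\big).$$

*(b) For each $\alpha\in(0,1)$ there is $c>0$ such that, under any policy, with probability $1-o(1)$, each of the first $|A|^{\alpha}$ rounds has regret at least $c\sqrt{\log|A|}$.*

The next result concerns the leading term, the information gain and our assumption.

**Proposition 5.2.**

*(a) For the additive SE kernel with $|A|=2$ and $k_0=0$, every policy has $\mathbb E[R_T]\ge c|C|\sqrt T$, with $c=c(\ell,\sigma)>0$.*

*(b) For either SE kernel with $|C|=1$ and each fixed $q$, we have $\gamma_T\ge c_qT$ for all $T\le\binom{|A|}{q}$, where $c_q>0$ does not depend on $|A|$.*

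*(c) There are absolute constants $a_0,b_0,c>0$ such that the following holds for all large $|A|$, with $|C|=1$. Some kernel satisfies the assumption of Steinberg et al., namely $\mathbb P(\sup|\partial f/\partial\xi_i|>w)\le a_0e^{-w^2/b_0}$ for all $i$ and $w>0$, and yet every policy has $\mathbb E[R_T]\ge cT$ for $T\le e^{c|A|}$.*

By (b), $\sqrt{T\gamma_T}$ is linear in $T$ at every horizon polynomial in $|A|$. Sharper estimates of $\gamma_T$ therefore cannot yield Theorem 4.1. The proofs are in Appendices B and C.

## 6 Conclusion

For the kernels used in mean-field BO, the number of actions costs only a polylogarithmic factor in front of $\sqrt T$ and an additive polynomial.

Our results are statistical. MF-PE enumerates a large grid, its constants are large, and we report no experiments. For the joint kernel we do not control the dependence on $|C|$. We prove the nearly linear additive cost only on an event of high probability, and leave open whether it holds in expectation.

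## A Proof of Theorem 4.1

We prove a statement that also serves for Theorem 5.1.

**Proposition A.1.** *There are constants $\varepsilon_0\in(0,10^{-4}]$ and $T_0$, with the same dependence as $K$, for which the following holds. Let $T\ge\max\{T_0,nm\}$. Let $I_0$, possibly chosen from earlier observations, have deterministic size $N\le T^{\varepsilon_0}$. Let $\mathcal F$ be the event that the maximiser of $g$ is supported on $I_0$. Then $\mathbb E[R_T\mathbf 1_{\mathcal F}]\le KmL^4\sqrt T$.*

This gives Theorem 4.1 when $T\ge\max\{T_0,(nm)^{1/\varepsilon_0}\}$. For smaller $T$, Lemma A.2(iii) gives $\mathbb E R_T\le Km\sqrt L\,T\le K(nm)^K$ for any policy.

We now assume the hypotheses of the proposition, and enlarge $T_0$ whenever needed. Note that $m\le N$ and $L\le\Lambda$.

Until Section A.4 we fix one block, which has at most $K$ contexts. We write $\mathcal X$ for its domain, $g$ for its payoff and $\xi^*$ for its maximiser. The *gap* of $\xi$ is $\max g-g(\xi)$, and $S(\Delta)$ is the set of points with gap at most $\Delta$. Let $\mathrm{Pack}(\Delta,r)$ be the largest size of an $r$-separated subset of $S(\Delta)$. None of these objects depends on $I_0$.

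Let $[\xi]\in\mathcal X$ be obtained by rounding each entry up or down to $T^{-2}\mathbb Z$. This preserves zeros, and $\|[\xi]-\xi\|_1\le1/T$.

### A.1 Regularity

**Lemma A.2.**

*(i) For $q\le7$, $\|D^qg(\xi)[v_1,\dots,v_q]\|_{L^2}\le K\prod_j\|v_j\|$. Also, $\|g(\xi)-g(\xi')\|_{L^2}\ge\|\xi-\xi'\|/K$.*

*(ii) At each $\xi$, the covariance matrices of $(\partial_ig)_i$ and of $(\partial_i\partial_jg)_{i<j}$ are $\succeq I/K$.*

*(iii) $\mathbb E\max g^2\le KL$. For $\lambda\ge L$ and $r\le1$, each of the following holds with probability at least $1-e^{-\lambda}$.*

- *The event $\mathcal B_\lambda$: on $\mathcal X$, all partial derivatives of $g$ of orders $0$ to $6$ are at most $K_0\sqrt\lambda$ in absolute value. So are the values $f(i,\xi)$ in the joint case, and $u(i)$ in the additive case.*
- *$|D^4g(\xi)[v,v,v,v]|\le K_0\sqrt\lambda\,r^3$ for all $\xi\in\mathcal X$ and $v\in\mathcal X-\mathcal X$ with $\|v\|\le r$.*

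*Proof.* Let $\phi$ be the feature map of $\kappa$, and let $\psi(v)=\sum_ip_iv_ik_0(i,\cdot)$. The feature map of $g$ is $\psi\oplus\phi$ in the additive case and $\psi\otimes\phi$ in the joint case.

The spectral measure of $\kappa$ is the $\pi$-mixture of the laws $\mathcal N(0,\vartheta I)$. For $\omega$ drawn from it, Hölder's inequality gives
$$|D^q\phi[v_1,\dots,v_q]|^2=\mathbb E\prod_j\langle\omega,v_j\rangle^2\le K\prod_j\|v_j\|_2^2.$$
The product rule gives the upper bound in (i). By Kolmogorov's criterion, $g$ has $C^6$ paths.

The squared $L^2$ distance equals $|\psi(\xi-\xi')|^2+2w(1-\kappa(\xi-\xi'))$. Here $w=1$ in the additive case, and $w=\langle\psi(\xi),\psi(\xi')\rangle\ge k_{\min}$ in the joint case. Since $1-\kappa(v)$ is concave in $\|v\|_2^2$, it is at least $\|v\|_2^2/K$ on $\mathcal X-\mathcal X$. This proves (i).

At a common point, the $\partial_i\phi$ are orthogonal, with squared norm $\int\vartheta\,d\pi$. The $\partial_i\partial_j\phi$ with $i<j$ are orthogonal, with squared norm $\int\vartheta^2d\pi$. This gives (ii) in the additive case.

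Derivatives of $\phi$ whose orders differ in parity are also orthogonal. In the joint case, the terms $\psi(\xi)\otimes\partial_i\phi$ and $\psi(\xi)\otimes\partial_i\partial_j\phi$ are therefore orthogonal to all other product-rule terms of the gradient and Hessian respectively. Since $|\psi(\xi)|^2\ge k_{\min}$, (ii) follows.

For (iii), let $Y(v)$ be the linear Gaussian process with variance $\|v\|^2$. Then $\mathbb E\max_{\mathcal X}Y\le K\,\mathbb E\max_i|Y(e_i)|\le K\sqrt L$. Each process in $\mathcal B_\lambda$ has variance at most $K$ and $L^2$ increments at most $K\|\xi-\xi'\|$. By the Sudakov–Fernique inequality, its expected maximum is at most $K\sqrt L$. The Borell–TIS inequality and a union bound over at most $K(nm)^6$ processes give the moment bound and the first event.

The last process has standard deviation at most $Kr^4$ and increments at most $Kr^3(\|\xi-\xi'\|+\|v-v'\|)$. The same argument applies, with two independent copies of $Y$. ∎

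### A.2 Near-maximisers of a Gaussian process

Identify each index of a Gaussian process with the corresponding vector in $L^2$. An *$r$-chain of length $j$* is a sequence $v_0,\dots,v_j$ in which each $v_l$, $l\ge1$, is at distance at least $r$ from the affine hull of its predecessors.

**Lemma A.3.** *Let $X$ be a continuous centred Gaussian process on a compact metric space, with $\mathbb E\max X\le W$. Let $S=\{X\ge\max X-\Delta\}$, where $\Delta,W,r>0$.*

*(a) For $M\ge2$, the probability that $S$ contains $M$ points at mutual distance at least $r$ is at most $\frac2M\exp\big(8\sqrt{\Delta W\log M}/r\big)$.*

*(b) The probability that $S$ contains an $r$-chain of length $j\ge1$ is at most $(14\sqrt{\Delta W}/r)^j$.*

*Proof.* It suffices to treat finite index sets. The general case follows by exhausting a countable dense set, with $\Delta$ slightly increased and $r$ slightly decreased, and applying Fatou's lemma.

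So let $X(v)=\langle G,v\rangle$, with $G$ standard Gaussian with density $\varphi$. Let $V$ be the convex hull of the index set, and let $V_\Delta\supseteq\mathrm{conv}\,S$ be its set of $\Delta$-maximisers. The Wills functional of a compact convex set $U$ is
$$\mathcal W(U)=\int\max_{v\in U}\varphi(y-v)\,dy=\mathbb E\exp\max_{v\in U}\big(\langle G',v\rangle-|v|^2/2\big),$$
where $G'$ is an independent copy of $G$. The McMullen–Vitale inequality states that $\mathcal W(U)\le\exp(\mathbb E\max_{v\in U}\langle G',v\rangle)$. We claim that for all $t>0$,
$$\mathbb E\,\mathcal W(tV_\Delta)\le\exp\big(2t\sqrt{\Delta W}\big).\tag{3}$$

For $\theta>0$, let $\hat v$ be the unique maximiser over $V$ of $\langle\theta G+tG',v\rangle-t^2|v|^2/2$. Every $v\in V_\Delta$ satisfies $\langle G,\hat v-v\rangle\le\Delta$, so
$$t\langle G',v\rangle-t^2|v|^2/2\le\theta\Delta+t\langle G',\hat v\rangle-t^2|\hat v|^2/2.$$
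Put $\rho=t/\sqrt{\theta^2+t^2}$ and $Y=(\theta G+tG')/\sqrt{\theta^2+t^2}$. Then $\hat v$ is a function of $Y$, and $G'=\rho Y+\sqrt{1-\rho^2}\,Y'$ with $Y,Y'$ independent standard Gaussians. Integrating out $Y'$ gives
$$\mathbb E\,\mathcal W(tV_\Delta)\le e^{\theta\Delta}\,\mathbb E\,e^{t\rho\langle Y,\hat v\rangle-t^2\rho^2|\hat v|^2/2}\le e^{\theta\Delta}\,\mathcal W(t\rho V)\le e^{\theta\Delta+t^2W/\theta}.$$
The choice $\theta=t\sqrt{W/\Delta}$ proves (3).

For (a), take $t=4\sqrt{\log M}/r$ and scale the $M$ points by $t$. A standard Gaussian centred at one of them gives its Voronoi cell mass at least $1-Me^{-t^2r^2/8}\ge1/2$. Hence $\mathcal W(tV_\Delta)\ge M/2$, and Markov's inequality applies.

For (b), the chain spans a simplex of $j$-volume at least $r^j/j!$. Integrating only over the points $y$ whose orthogonal projection lies in the scaled simplex gives $\mathcal W(tV_\Delta)\ge(tr/\sqrt{2\pi})^j/j!$. Apply Markov's inequality with $t=j/(2\sqrt{\Delta W})$, using $j!\le j^j$ and $2e\sqrt{2\pi}<14$. ∎

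We apply the lemma to $g$, with $W=K\sqrt L$, and use Lemma A.2(i) to pass to the norm $\|\cdot\|$. Summing (a) over $M\le T$ gives
$$\mathbb E\min\{\mathrm{Pack}(\Delta,r),T\}\le1+2\log T\cdot\exp\big(K\sqrt{\Delta W\log T}/r\big).\tag{4}$$
Part (b) with $j=1$ gives
$$\mathbb P(\mathrm{diam}\,S(\Delta)>r)\le K\sqrt{\Delta W}/r.\tag{5}$$
In particular, $\xi^*$ is almost surely unique.

Finally, let $r\le1$. Points that are $r$-separated in $\|\cdot\|$ are $3r'$-separated in $L^2$, for some $r'=r/K$. If the longest $r'$-chain in $S(\Delta)$ has length $j$, then $S(\Delta)$ lies within $r'$ of a $j$-dimensional affine space. Projecting onto that space and comparing volumes gives $\mathrm{Pack}(\Delta,r)\le(K/r)^j$. Summing (b) over $j\ge1$ yields
$$\mathbb E[\mathrm{Pack}(\Delta,r)-1]\le K\sqrt{\Delta W}/r^2,\tag{6}$$
whenever the right side is at most 1.

### A.3 Sparsity of the optimum

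Define the *slack* of an index $i$ at $\xi$ as $\max_j\partial_jg(\xi)-\partial_ig(\xi)$, where $j$ ranges over the indices with the same context as $i$. At $\xi^*$, the slack vanishes on the support. Let $J^*$ be the set of indices whose slack at $\xi^*$ is at most $\eta=T^{-1/200}$.

**Lemma A.4.** *For $L\le\lambda\le\Lambda$, $\mathbb P(|J^*|>K\lambda)\le3e^{-\lambda}$.*

*Proof.* Put $H'=K_0\sqrt\lambda$. We exclude two events within $\mathcal B_\lambda$.

*A large support.* Suppose the support has size $q\ge K'\lambda$, with $K'$ large. For each possible support, fix $l=\lceil q/4\rceil$ disjoint pairs $(i_a,i'_a)$ in it, each within one context. Define the $l\times l$ matrix
$$Q(\xi)_{ab}=D^2g(\xi)[e_{i_a}-e_{i'_a},\,e_{i_b}-e_{i'_b}].$$
Optimality forces $Q(\xi^*)\preceq0$. Its nuclear norm is thus minus its trace, which is at most $4H'l$.

Round $\xi^*$ to a point $\xi'$ of the same face with entries in $q^{-2}\mathbb Z$. Each entry of $Q$ changes by at most $4H'/q$. Hence the off-diagonal part of $Q(\xi')$ has nuclear norm at most $12H'l$. There are at most $(nm(q^2+1))^q\le e^{3qL}$ choices of the support and $\xi'$.

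Fix one choice. By Lemma A.2(ii), the entries above the diagonal have covariance $\succeq I/K$. By Anderson's inequality, the nuclear norm bound has probability at most $\mathbb P(\|G\|_*\le KH'l)$. Here $G$ is symmetric, with zero diagonal and independent standard Gaussians above it.

From $\|G\|_F^2\le\|G\|_*\|G\|_{\rm op}$, Cauchy–Schwarz and $\mathbb E\|G\|_{\rm op}\le K\sqrt l$, we get $\mathbb E\|G\|_*\ge l^{3/2}/K$. The nuclear norm is $\sqrt{2l}$-Lipschitz in the independent entries. For large $K'$, Gaussian concentration therefore bounds the probability by $e^{-q^2/K}$. Enlarging $K'$ gives
$$\sum_{q\ge K'\lambda}e^{3qL-q^2/K}\le e^{-\lambda}.$$

*Many small slacks.* Now suppose the support has size less than $K'\lambda$. Then $[\xi^*]$ is one of at most $T^{4K'\lambda}$ deterministic points, and every index of $J^*$ has slack at most $2\eta$ there.

Fix such a point and a context. By Lemma A.2(ii), any distinct variables $\partial_ig$ form a $(1/K)$-chain. Apply Lemma A.3(b) to this finite process. The probability that $j+1$ indices have slack at most $2\eta$ is at most $(K\eta^{1/2}L^{1/4})^j\le T^{-j/500}$. Take $j=\lceil500(4K'\lambda+11)\rceil$. A union bound over points and contexts gives $T^{-10}\le e^{-\lambda}$. ∎

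Since $|J^*|\le T$ and $e^{-\Lambda}=T^{-10}$, a union bound over blocks and integration of the tail give
$$\mathbb E\max_{\rm blocks}(1+|J^*|)^6\le KL^6.\tag{7}$$

### A.4 Decomposition of the regret

Say that phase $s$ *succeeds* if, in every block, $\hat g-g$ is within $\Delta_s/16$ of a constant on $\hat S$. Let $\mathcal E$ be the event that, in every block:

- $\mathcal B_\Lambda$ holds;
- the fourth-derivative bound of Lemma A.2 holds with $\lambda=\Lambda$ at each coarse radius $\tau^{1/3}$;
- every completed coarse average is within $H\tau^4$ of its conditional mean.

Given $f$ satisfying the first item, rewards at a fixed point are sub-Gaussian with variance proxy $\sigma^2+H^2\le2H^2$. Each average thus fails with probability at most $2e^{-\Lambda}$, and $\mathbb P(\mathcal E^c)\le T^{-8}$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $K$ to the expected regret. From now on, all regrets are restricted to $\mathcal E\cap\mathcal F$.

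*Coarse phases succeed.* Since $\|d_i(z)\|_1\le2$, each difference quotient in (1) is within $KH\tau$ of $D^qg(z)[d_{i_1}(z),\dots,d_{i_q}(z)]$. The other blocks add only a constant to the term $q=0$. The weights $\xi_{i_1}\cdots\xi_{i_q}$ sum to at most $K$. So, up to that constant, (1) is within $KH\tau$ of the cubic Taylor polynomial at $z$. The Taylor remainder is at most $H\tau$, by the fourth-derivative bound. The total error is at most $K\Delta_s/K_1\le\Delta_s/16$.

*Elimination is correct.* The gap of $[\xi^*]$ is at most $H/T\le\delta/16$. If $[\xi^*]\in\hat S$ and phase $s$ succeeds, estimated and true gaps differ by less than $\Delta_s/4$. Candidates with gap at most $\Delta_s/2$ then survive, and all survivors have gap at most $\Delta_s$. In particular, just before pruning, $\hat S$ lies in $S(2\Delta_*)$ and contains every initial candidate in $S(\Delta_*)$.

*Pruning is correct.* Let $i$ be in the support of $\xi^*$. Then $Dg(\xi^*)[d_i(\xi^*)]=0$, so $\xi^*+b\,d_i(\xi^*)$ has gap at most $2b^2H=\Delta_*/2$. Its rounding lies in $\hat S$ and has $i$-th entry at least $b/2$. Hence $i\in J$, and $[\xi^*]$ survives.

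Consequently, if all earlier phases succeed, then during phase $s$ every block satisfies
$$[\xi^*]\in\hat S\subseteq S(2\Delta_s).\tag{8}$$
We split the regret into four parts:

- $R_T^A$ comes from the coarse phases;
- $R_T^B$ comes from the fine phases up to and including the first failure;
- $R_T^C$ comes from all rounds after the first failure;
- $R_T^D$ comes from step 3 when no phase fails.

By (8), $R_T^D\le2m\delta T=2mL^4\sqrt T$. The next three bounds complete the proof of Proposition A.1.

### A.5 Bounding $R_T^A$

In phase $s$, a block has at most $\mathrm{Pack}(2\Delta_s,\tau^{1/3})$ centres, where $\tau=2^{1-s}/K_1$. The exponent in (4) is at most $K2^{-s/6}\log T$. This is at most $\frac18\log T$ for $s\ge s_0$, where $s_0$ is a constant.

For $s<s_0$ we use Maurey's sampling argument. Each candidate is the mean of a random vertex of $\mathcal X$ supported on $I_0$. It is therefore within $K/\sqrt q$ of some average of $q$ such vertices. The separation $\tau^{1/3}$ is bounded below by a constant, so there are at most $N^K$ centres. We choose $\varepsilon_0$ so that $N^K\le T^{1/8}$.

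In both cases, the expected number of centres visited is at most $T^{0.2}$. Each takes at most $(N+1)^3\lceil4\Lambda\tau^{-8}\rceil\le N^3T^{0.17}$ rounds, and a round costs at most $2mH$. There are at most $m$ blocks and $K\Lambda$ phases. Hence
$$\mathbb E R_T^A\le K\Lambda HN^5T^{0.37}\le\sqrt T.$$

### A.6 Bounding $R_T^B$

Fix a fine phase $s$ that is reached without failure. Let $\mathcal T_s$ be the event that, in every block,
$$\mathrm{diam}\,S(2\Delta_*)\le\Delta_*^{2/5}\quad\text{and}\quad\mathrm{diam}\,S(2\Delta_s)\le\Delta_s^{2/5}.$$
By (5), $\mathbb P(\mathcal T_s^c)\le KN\Lambda T^{-1/500}$.

On $\mathcal T_s$ we have $J\subseteq J^*$. Indeed, each $i\in J$ has a witness $\xi\in S(2\Delta_*)$ that is supported on $I_0$ and has $\xi_i\ge b/2$. Let $w_j\ge0$ be the slacks at $\xi^*$, so that $Dg(\xi^*)[\xi-\xi^*]=-\sum_jw_j\xi_j$. Taylor's formula gives
$$w_ib/2\le2\Delta_*+\tfrac12H\|\xi-\xi^*\|_1^2\le2\Delta_*+\tfrac12HN\Delta_*^{4/5}.$$
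Therefore $w_i\le KH^{3/2}N\Delta_*^{3/10}\le\eta$.

On $\mathcal T_s$, each block also has a single cell and uses degree 2. Thus $Z=D\le\max_{\rm blocks}(1+|J^*|)^2$ and $\log Z\le2L$. By (2) and (7), this event contributes at most $K\lambda_s^2L^6\Delta_s^{-2}$ to the expected length of the phase.

On $\mathcal T_s^c$ we use $D\le(N+1)^5$ and
$$Z\le(N+1)^5\Big(1+\sum_{\rm blocks}\big(\mathrm{Pack}(2\Delta_s,\Delta_s^{1/5})-1\big)\Big).$$
By (6), the sum has expectation at most $KN\Lambda T^{-1/500}$. Since $\lambda_s\le\Lambda$ and $16\varepsilon_0<1/500$, this event contributes at most $K\Lambda^3N^{16}T^{-1/500}\Delta_s^{-2}\le\Delta_s^{-2}$.

By (8), each round of the phase costs at most $2m\Delta_s$. If $2^j\delta<\Delta_s\le2^{j+1}\delta$, then $\lambda_s\le K(L+j)$. Therefore
$$\mathbb E R_T^B\le KmL^6\sum_{j\ge0}\frac{(L+j)^2}{2^j\delta}\le\frac{KmL^8}{\delta}=KmL^4\sqrt T.$$

### A.7 Bounding $R_T^C$

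Consider a fine phase $s$ that is reached without failure and fits within the horizon. Then $Z\le T$.

In either branch of the fine rule, $g$ is within $HN^3\Delta_s^{6/5}$ of an admissible polynomial on each cell. This follows from Taylor's formula and $\|v\|_1\le\sqrt N\|v\|$. Interpolation multiplies this error by at most $1+D$, and
$$(1+D)HN^3\Delta_s^{1/5}\le KHN^8T^{-1/250}\le1/32.$$
Interpolation also reproduces constants. So the phase succeeds if every node average is within $\Delta_s/(32D)$ of its mean.

Suppose $\mathcal B_{\lambda_s}$ holds in every block, which fails with probability at most $me^{-\lambda_s}$. Condition on $f$, the past and the draws of one block. The rewards at a node $z$ of that block are then independent. Their mean is the block's payoff at $z$ plus a constant that does not depend on $z$.

These rewards are sub-Gaussian with variance proxy at most
$$\sigma^2+K_0^2\lambda_s+m\Delta_s^2\le K\lambda_s.$$
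The three terms come from the noise, the draw of $i_t$ and, by (8), the other blocks.

Each node is drawn at least $M_s/(2Z)$ times, except with probability $e^{-M_s/(8Z)}$. For large $K_2$, a union bound over at most $mZ$ nodes shows that all averages are accurate, except with probability $3me^{-\lambda_s}$.

The first failure thus occurs in phase $s$ with probability at most $4me^{-\lambda_s}\le1/(1+T\Delta_s^2)$. Candidate sets only shrink, so every later round costs at most $2m\Delta_s$. Hence
$$\mathbb E R_T^C\le\sum_s\frac{2mT\Delta_s}{1+T\Delta_s^2}\le Km\sqrt T.\qquad∎$$

## B Proof of Theorem 5.1

Fix a context, with block payoff $g$ and SE component $h$, which we define on all of $\mathbb R^n$. "Whp" means with probability $1-o(1)$ as $n\to\infty$.

The variables $\zeta_i=\partial_ih(0)$ are independent $\mathcal N(0,\ell^{-2})$. They are independent of $\tilde h(\xi)=h(\xi)-\kappa(\xi)\langle\zeta,\xi\rangle$. Put
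$$a=\sqrt{2\log n}/\ell,\qquad U_\varepsilon=\{i:\zeta_i\ge(1-\varepsilon)a\}.$$
For $\varepsilon\in(0,1)$ we have $\mathbb P(i\in U_\varepsilon)\le n^{-1+2\varepsilon}$, so $|U_\varepsilon|\le n^{3\varepsilon}$ whp. In probability, $\|\zeta\|_\infty$ and any fixed number of the largest $\zeta_i$ are $(1+o(1))a$, while $h(0)$ and $\max|u|$ are $o(a)$.

**Lemma B.1.** *For each $\varepsilon\in(0,1/2)$ there is $c>0$ such that, whp:*

*(i) every $\xi\in S(ca)$ has $\|\xi\|_2\le\varepsilon$ and $\xi(U_\varepsilon)\ge1-\varepsilon$;*

*(ii) $\xi^*$ is supported on $U_\varepsilon$.*

*Proof.* Fix $r\in(0,1)$. On $\{\xi\in\Delta_A:\|\xi\|_2\le r\}$, the remainder $h(\xi)-h(0)-\langle\zeta,\xi\rangle$ has increments at most $Kr\|\xi-\xi'\|_2$. As in Lemma A.2, it is uniformly at most $Kra$ in absolute value, whp. Now evaluate $g$ at the uniform distribution on the $\lceil r^{-2}\rceil$ largest $\zeta_i$. Since $r$ is arbitrary, this shows that $\max g\ge(1-o(1))a$.

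Next consider the points with $\|\xi\|_2\ge r$, each of which has an entry of size at least $r^2$. Let $h_1,\dots,h_n$ be independent one-dimensional SE processes. Since $1-\prod_ix_i\le\sum_i(1-x_i)$ for $x_i\in[0,1]$, the increments of $h$ are dominated by those of $\sum_i(h_i(\xi_i)-h_i(0))$.

Put $\omega(t)=(2-2e^{-t^2/2\ell^2})^{1/2}$. We have $\omega(t)<t/\ell$ for $t>0$, so on this set $\sum_i\omega(\xi_i)\le(1-c_r)/\ell$ for some $c_r>0$. The processes $(h_i(t)-h_i(0))/\omega(t)$ are almost surely bounded on $(0,1]$ and have unit variance. By Gaussian concentration, the positive part of their supremum over $i$ and $t$ has mean at most $\sqrt{2\log n}+K$. The Sudakov–Fernique and Borell–TIS inequalities now give $g\le(1-c_r/2)a$ on this set, whp.

If $c<c_r/4$, every $\xi\in S(ca)$ therefore has $\|\xi\|_2<r$ and satisfies
$$(1-c-Kr-o(1))a\le\langle\zeta,\xi\rangle\le\big(1+o(1)-\varepsilon\,\xi(U_\varepsilon^c)\big)a.$$
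Choosing $r$ and then $c$ small proves (i).

For (ii), apply (i) with a small $\varepsilon'$. Then $\xi^*$ lies whp in
$$V=\{\xi\in\Delta_A:\|\xi\|_2\le\varepsilon',\ \xi(U_{\varepsilon'})\ge1-\varepsilon'\}.$$
Condition on $\zeta$, with $|U_{\varepsilon'}|\le n^{3\varepsilon'}$. The set $V$ is then fixed and has Gaussian width at most $K\sqrt{\varepsilon'}a$.

Each $\partial_i\tilde h$ vanishes at $0$ and has increments at most $K\|\xi-\xi'\|_2$, so its standard deviation on $V$ is at most $K\varepsilon'$. Comparison, concentration and a union bound give $\max_i\sup_V|\partial_i\tilde h|\le K\sqrt{\varepsilon'}a$ whp. On $V$, the gradient of $\kappa(\xi)\langle\zeta,\xi\rangle$ is within $K\varepsilon'a$ of $\zeta$ in each coordinate.

Hence $\|\nabla g(\xi^*)-\zeta\|_\infty\le\varepsilon a/3$ whp, if $\varepsilon'$ is small enough. Every index in the support maximises $\partial_ig(\xi^*)$, and so lies in $U_\varepsilon$. ∎

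### B.1 Upper bound

Take $\varepsilon=\varepsilon_0/7$. At each shortlisting point, the remainder $h(\xi)-h(0)-\langle\zeta,\xi\rangle$ has standard deviation at most $K(\tau_0^2+1/n)$. Whp, the average reward of every action $i$ is therefore a common constant plus $\tau_0\zeta_i$, up to an error of $(K\tau_0^2+o(1))a$.

Choose $\tau_0$ so that $K\tau_0\le\varepsilon/4$. Any action ranked at least as high as a member of $U_\varepsilon$ then lies in $U_{2\varepsilon}$, which whp has at most $n^{6\varepsilon}$ elements. So the shortlist contains $U_\varepsilon$. By Lemma B.1(ii), the event $\mathcal F$ of Proposition A.1 holds whp.

Shortlisting has expected regret at most $Kn\log^{3/2}n$. If it ends within the horizon, then $T\ge nm$, and $N=m\lceil n^{6\varepsilon}\rceil\le T^{\varepsilon_0}$ for large $n$. Proposition A.1 bounds the remaining regret. ∎

### B.2 Lower bound

Put $\varepsilon=(1-\alpha)/6$ and $\theta=n^{-3\varepsilon}/2$. Let $E_i$ be the event $\sum_{t\le n^\alpha}\xi_{t,i}\ge\theta$. At most $n^\alpha/\theta$ of these events can occur. By Lemma B.1(i), whp every point of $S(ca)$ gives mass at least $\theta$ to some $i\in U_\varepsilon$. It thus suffices to show that, whp, no $E_i$ with $i\in U_\varepsilon$ occurs.

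The event $E_i$ is determined by the policy's internal randomness and the observations made before the round in which the threshold is reached. Changing $\zeta_i$ from $w$ to $w'$ shifts the mean of $y_t$ by at most $|w-w'|\xi_{t,i}$. Over these rounds, $\sum_t\xi_{t,i}^2\le\theta^2$.

Let $|w|,|w'|\le\log n$. The stopped log-likelihood ratio is a martingale with conditionally Gaussian increments, plus half its total conditional variance. That variance is at most $K\theta^2\log^2n$. For large $n$, the log-likelihood ratio therefore exceeds 1 with probability at most $n^{-2}$, and
$$\mathbb P(E_i\mid\zeta_i=w)\le e\,\mathbb P(E_i\mid\zeta_i=w')+n^{-2}.$$
Averaging over $w'$ bounds the left side by $3\mathbb P(E_i)+n^{-2}$. Hence
$$\sum_i\mathbb P\big(E_i,\ i\in U_\varepsilon,\ |\zeta_i|\le\log n\big)\le n^{-1+2\varepsilon}\big(3n^\alpha/\theta+1\big)\longrightarrow0.$$
Since $\|\zeta\|_\infty\le\log n$ whp, the claim follows. ∎

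## C Proof of Proposition 5.2

**(a)** For an SE prior on an interval with Gaussian noise, every policy has expected regret at least $c\sqrt T$ (Scarlett, 2018; see also Zheng, 2026, Theorem 5.9). Each block is such a problem. By simulating the other blocks, any policy for the whole problem gives a policy for one block. Summing over the blocks proves the claim.

**(b)** Recall that $\gamma_T$ is the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over Gram matrices $\mathbf K$ of $T$ inputs. An SE process has the expansion
$$h(\xi)=\kappa(\xi)\sum_{\mu\in\mathbb N_0^n}\frac{G_\mu\,\xi^\mu}{\ell^{|\mu|}\sqrt{\mu!}},$$
with independent standard Gaussians $G_\mu$. Evaluate it at the uniform distributions on $T$ distinct $q$-element sets $U$, keeping the index $i$ fixed. The monomial $\prod_{j\in U}\xi_j$ is nonzero only at the point belonging to $U$, where its weight depends only on $q$ and $\ell$. So $\mathbf K\succeq c'_qI$, which gives the claim.

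**(c)** By the Gilbert–Varshamov bound, there are $\lceil e^{c_1n}\rceil$ points $\xi^j\in\Delta_A$ at mutual $\ell_1$ distance at least $1/2$. Let $b_j$ be a slight mollification of $(1/8-\|\xi-\xi^j\|_1)_+$. These functions have disjoint supports, values in $[0,1/8]$, partial derivatives bounded by 1, and $b_j(\xi^j)\ge1/10$.

Set $f(i,\xi)=n^{-1/2}\sum_jG_jb_j(\xi)$, with independent standard Gaussians $G_j$. Its partial derivatives are bounded by $\max_j|G_j|/\sqrt n$, which gives the tail condition with absolute constants. Also, $\mathbb E\max g\ge c_2$ for an absolute $c_2>0$.

Each round involves at most one coefficient. In the order in which a policy first meets them, the coefficients are independent standard Gaussians. Hence $\mathbb E g(\xi_t)\le\sqrt{2\log(t+1)}/(8\sqrt n)$. This is at most $c_2/2$ for $t\le e^{cn}$, if $c$ is small and $n$ is large. ∎
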